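\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}

\title{Privately Estimating Statistics in Polynomial Time:\\ A Short Proof Without Monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Brown, Linder, Majid, and Singhal showed that a monotone black-box statistic can be estimated under differential privacy with $t$ times fewer samples than subsample-and-aggregate needs, in time exponential only in $t$. We give a short, elementary proof of their theorem. Our mechanism splits the data into groups of $2t$ blocks, evaluates the statistic on every half of every group, and counts the blocks that must be deleted before the remaining values agree. This count always has sensitivity one, and it can be computed by brute force one group at a time. The privacy analysis needs neither quantile estimates nor concentration inequalities. It does not need monotonicity either, so the theorem holds for arbitrary statistics. For statistics with finite range it holds with pure differential privacy.
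\end{abstract}

\section{Introduction}

This paper is about making an estimator differentially private (DP)~\cite{DMNS06} when all we can do with the estimator is run it. We are given a dataset of $n$ records and query access to a real-valued function $f$ that is accurate on $N$ samples. We ask how large $n$ must be, and how long we must compute, to match that accuracy privately. Throughout, $L=\frac1\eps\log\frac1\delta$.

Subsample-and-aggregate (S\&A)~\cite{NRS07} evaluates $f$ on about $L$ disjoint parts of the data. It is fast, but it needs $n\approx NL$. The mechanism of~\cite{LRSS25} needs only $n\approx N+L$, at the price of $n^{O(L)}$ queries. Steinke and Steinke~\cite{SS25} interpolate between the two, using about $NL/t$ samples and a number of queries exponential only in $t$. To combine the answers, however, they solve a minimum hitting set problem, so their query bound does not bound the running time. Brown, Linder, Majid, and Singhal~\cite{BLMS26} achieve about $NL/t$ samples in \emph{time} $e^{O(t)}\mathrm{poly}(L)$, provided that $f$ is monotone. They leave efficient algorithms for general $f$ to future work.

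We reprove their theorem by a counting argument that works for every $f$. The idea is to return to the hitting set and choose the queries so that it breaks into small separate pieces. Table~\ref{tab:comparison} compares the approaches.

\begin{table}[H]
\centering
\caption{Black-box $(\eps,\delta)$-DP estimators, for $1\le t\le L$. We show leading terms only and omit constants and any dependence on the size of the range. The bounds for earlier work follow the account in~\cite{BLMS26}.}
\label{tab:comparison}
\medskip
\begin{tabular}{llll}
\toprule
\textbf{Approach} & \textbf{Functions} & \textbf{Samples} & \textbf{Time}\\
\midrule
S\&A \cite{NRS07} & all & $NL$ & $L$\\
\cite{LRSS25} & all & $N+L$ & $n^{O(L)}$\\
\cite{SS25} & all & $NL/t$ & $n^{O(L)}$\\
\cite{BLMS26} & monotone & $NL/t$ & $e^{O(t)}\mathrm{poly}(L)$\\
This work & all & $NL/t$ & $e^{O(t)}L^2$\\
\bottomrule
\end{tabular}
\end{table}

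\subsection{Our results}

We first state the theorem in its statistical form, under the assumption used in~\cite{BLMS26}.

\begin{assumption}\label{ass:conc}
The function $f$ and the distribution $\cD$ admit a number $\nu$ and a function $N$ with the following property. For all $\alpha,\beta>0$ and $m\ge N(\alpha)+\alpha^{-2}\log\frac1\beta$,
\[
\Pr_{Z\sim\cD^m}\bigl[\,|f(Z)/m-\nu|\ge\alpha\,\bigr]\le\beta .
\]
\end{assumption}

\begin{theorem}[Theorem 1.2 of \cite{BLMS26}, for arbitrary functions]\label{thm:intro}
Let $\eps\in(0,1)$, $\delta\in(0,1/4]$, $0<t\le L$, and $\alpha>0$. There is a mechanism $\cM$, with query complexity and runtime $e^{O(t)}\cdot O(L^2)$, such that $\cM^f$ is $(\eps,\delta)$-DP for every real-valued $f$. If $f$ and $\cD$ satisfy Assumption~\ref{ass:conc}, $\beta\in(0,1)$, and
\[
n\ \ge\ C\left(\frac{N(\alpha/3)\,L}{t}+\frac{L\log(1/\beta)}{t\alpha^2}+\frac{L}{\min\{\alpha^2,1\}}\right)
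\]
for a suitable absolute constant $C$, then $|\cM^f(Z)-\nu|<\alpha$ with probability at least $1-\beta$ when $Z\sim\cD^n$.
\end{theorem}

The corresponding statement in~\cite{BLMS26} is informal and suppresses the constant inside $N(\cdot)$; their formal guarantee loses the same factor of $3$. The minimum matters only for $\alpha>1$, where it records the usual requirement $n=\Omega(L)$.

The formal main theorem of~\cite{BLMS26} is their Theorem~3.5 (average-of-quantiles). It applies to every dataset and expresses accuracy through the values of $f$ on random subsamples. We prove it as Theorem~\ref{thm:real}, for all $f$ and with a factor $\log\frac1\delta$ removed from the runtime bound. We prove its finite-range companion, their Theorem~3.4 (median-of-quantiles), as Theorem~\ref{thm:finite}, for all $f$ and with $\delta=0$.

Each of our subsamples has the same distribution as theirs, but ours are correlated while their algorithms sample independently. A union bound over the subsamples does not see this difference. Still, Section~\ref{sec:indep} gives a short substitute for our main lemma that uses independent subsamples when $f$ is monotone, so both theorems are recovered even if independence is read as part of the statement. We do not revisit the query lower bound of~\cite{BLMS26}.

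\subsection{Our techniques}

\paragraph{The existing proof.} The argument of~\cite{BLMS26} compares the distribution functions of $f$ on subsamples of neighboring datasets. It transfers the comparison to empirical distributions by the Dvoretzky--Kiefer--Wolfowitz inequality, and deduces that two lists of empirical quantiles are interleaved with high probability. It then privately tests the width of the list, bounds the sensitivity of an average over a data-dependent window of quantiles, and composes the test with a noisy average, all conditioned on the interleaving. We replace these steps with one counting lemma and one noisy threshold rule.

\paragraph{Deleting blocks.} Split the data into $g$ groups of $2t$ blocks, and query $f$ on every union of $t$ blocks from one group. The \emph{cost} of an interval is the number of blocks we must delete so that all remaining answers lie in it. A record belongs to at most one block, so it changes a cost by at most one. Erasing all the answers takes $g(t+1)$ deletions, so two disjoint intervals cannot both be cheap. This makes it safe to release a cheap interval once $gt\gtrsim L$. Each query then sees a $1/(2g)\approx t/L$ fraction of the data, compared with about $1/L$ in S\&A. Finally, the groups do not interact, so computing a cost only requires trying $4^t$ deletion sets in each group.

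\subsection{Related work}

\paragraph{Black-box evaluation.} The closest argument to ours is that of~\cite{SS25}. Our cost is their hitting set score, which builds on the shifted inverse mechanism of~\cite{FDY22} and its extension in~\cite{LRSS25}. Algorithm~\ref{alg:finite} is a form of that mechanism. Queries made of blocks also appear in~\cite{SS25}: their example queries all pairs of blocks, which leads to minimum vertex cover. Our family of queries, a disjoint union of complete hypergraphs, is a classical construction of Tur\'an systems; see~\cite{Sid95}. To our knowledge, what is new is the observation that this family makes the score efficiently computable while losing only a constant factor in the exponent. Unlike~\cite{LRSS25,SS25}, we do not treat queries that contain nearly all of the data. Vector-valued functions in that regime are studied in~\cite{AAS26}.

\paragraph{Stability-based release.} Testing a distance to stability goes back to propose--test--release~\cite{DL09}, and~\cite{KL23} gives a deletion-based version for black boxes. Algorithm~\ref{alg:real} adapts stable histograms~\cite{KKMN09,KV18}, using two staggered partitions of the line as in~\cite{BNS13} and truncated Laplace noise (see~\cite{GDGK20}). We prove everything we need about it.

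\section{Preliminaries}

A dataset is a tuple $Z=(z_1,\dots,z_n)$, and two datasets are \emph{neighbors} if they differ in one entry. For $A\subseteq[n]$, the subsample $Z_A$ is obtained by replacing the entries outside $A$ with $\bot$. When applying Assumption~\ref{ass:conc}, we identify $Z_A$ with the tuple of its $|A|$ retained entries. We write $\cS_p(Z)$ for the law of $Z_A$ when $A$ contains each index independently with probability $p$. A function $f$ is \emph{monotone} if $f(Z_A)\le f(Z_B)$ whenever $A\subseteq B$.

Logarithms are natural. As in~\cite{BLMS26}, we charge unit time for forming a subsample and querying $f$ on it, and for real arithmetic. Writing subsamples out explicitly would add $O(n)$ time per query.

\begin{definition}[Differential privacy \cite{DMNS06}]
Write $X\approx_{\eps,\delta}Y$ if every measurable set $E$ satisfies $\Pr[X\in E]\le e^\eps\Pr[Y\in E]+\delta$ and $\Pr[Y\in E]\le e^\eps\Pr[X\in E]+\delta$. A mechanism $\cM$ is \emph{$(\eps,\delta)$-DP} if $\cM(Z)\approx_{\eps,\delta}\cM(Z')$ for all neighbors $Z,Z'$.
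\end{definition}

The relation $\approx_{\eps,\delta}$ is preserved by applying a fixed function to both sides, and by averaging over shared randomness. We assume $\eps\in(0,1)$ and $\delta\in(0,1/4]$, so $L\ge1$. Larger $\delta$ is trivial for our theorems with subsampling rate $p<1/4$, because releasing $f(S)$ for one $S\sim\cS_p(Z)$ is $(0,p)$-DP.

\begin{fact}[Exponential mechanism \cite{MT07}]\label{fact:em}
Suppose the scores $u_Z:[\kappa]\to\R$ satisfy $|u_Z(y)-u_{Z'}(y)|\le1$ for all $y$. If $Y_X$ takes the value $y$ with probability proportional to $e^{\eps u_X(y)/2}$, then $Y_Z\approx_{\eps,0}Y_{Z'}$.
\end{fact}

For the rest of the paper set $r=1+\frac2\eps\log\frac4\delta$, and note that $1+2L\le r\le5L$.

\begin{fact}[Truncated Laplace noise]\label{fact:noise}
Let $\xi=(\xi_0,\xi_1)$ have independent coordinates, each with density proportional to $e^{-\eps|x-2r|/2}$ on $[r,3r]$. If $v,v'\in\R^2$ and $\|v-v'\|_\infty\le1$, then $\xi-v\approx_{\eps,\delta}\xi-v'$.
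\end{fact}

\begin{proof}
Each of $[r,r+1]$ and $[3r-1,3r]$ has $e^{-\eps(r-1)/2}=\delta/4$ times the mass of $[2r-1,2r]$. Hence $\xi\in[r+1,3r-1]^2$ except with probability at most $\delta$. At any point of this square, a shift by $\pm(v-v')$ changes the joint density by a factor of at most $e^\eps$. Integrating gives both inequalities.
\end{proof}

\section{Framework for privately evaluating arbitrary functions}

We begin with the non-private cost function. We then use it to release a value, first for finite range (Section~\ref{sec:finite}) and then for unbounded range (Section~\ref{sec:real}). The two release steps can be read independently.

\subsection{Deletion costs}\label{sec:costs}

Fix integers $g,t\ge1$ and $2gt$ disjoint, possibly empty, subsets of $[n]$. Call these \emph{blocks}, and arrange them in $g$ \emph{groups} of $2t$ blocks each. A \emph{query} is a choice of $t$ blocks from one group, and its \emph{answer} is $f(Z_A)$, where $A$ is the union of those blocks. There are $T=g\binom{2t}{t}\le g4^t$ queries. When some blocks are deleted, a query \emph{survives} if it uses none of them. The \emph{cost} of a set $I\subseteq\R$ is
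\[
d_Z(I)=\text{the least number of blocks to delete so that every surviving query has its answer in } I .
\]
Put $D=g(t+1)$.

\begin{lemma}[Deletion costs]\label{lem:cost}
The following hold for every function $f$.
\begin{itemize}
\item \textbf{Range:} $d_Z(I)=0$ if $I$ contains every answer, and $d_Z(I)=D$ if it contains none. Enlarging $I$ cannot increase $d_Z(I)$.
\item \textbf{Separation:} If $I\cap J=\emptyset$, then $d_Z(I)+d_Z(J)\ge D$.
\item \textbf{Sensitivity:} If $Z$ and $Z'$ are neighbors, then $|d_Z(I)-d_{Z'}(I)|\le1$.
\end{itemize}
Moreover, the cost of an interval can be computed in time $g\,2^{O(t)}$.
\end{lemma}

\begin{proof}
A group has no surviving query exactly when at least $t+1$ of its blocks are deleted. So the least number of deletions that leaves no query at all is $D$, and the range property follows from the definition.

For separation, delete an optimal set for $I$ together with an optimal set for $J$. A surviving query would have its answer in $I\cap J$, so none survives.

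For sensitivity, delete an optimal set for $Z$ together with the block, if any, containing the index where $Z$ and $Z'$ differ. Surviving queries have the same answers on both datasets. Thus $d_{Z'}(I)\le d_Z(I)+1$, and the reverse bound is symmetric.

Since each query lies within one group, $d_Z(I)$ is the sum of $g$ separate minima. We find each by checking the group's $4^t$ sets of blocks against its at most $4^t$ queries.
\end{proof}

\paragraph{Random blocks.} Given $p\in(0,1/4)$ and $\tau>0$, set $g=\lfloor 1/(2p)\rfloor$ and $t=\lceil\tau/g\rceil$. Assign the indices in $[n]$ independently: an index goes to each particular block with probability $p/t$, and to no block with the remaining probability $1-2gp\ge0$. We call the result \emph{$(p,\tau)$-random blocks}.

A union of $t$ blocks contains each index independently with probability $p$, so every queried subsample has law $\cS_p(Z)$. Also $D\ge\tau$, and $g\ge1/(4p)$ gives $t\le4p\tau+1$. Therefore making all $T$ queries and computing $O(T)$ costs takes time
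\begin{equation}\label{eq:time}
g^2\,2^{O(t)}=e^{O(p\tau)}\cdot O(p^{-2}).
\end{equation}
The blocks are drawn independently of the data, so it suffices to prove privacy for each fixed choice of blocks.

\subsection{Finite range}\label{sec:finite}

When the range is finite, the exponential mechanism finds a point between the smallest and largest answers.

\begin{theorem}[Finite range]\label{thm:finite}
Let $\eps,\beta\in(0,1)$ and $p\in(0,1/4)$. There is a mechanism $\cM$ such that $\cM^f$ is $(\eps,0)$-DP for every $f$ with values in $[\kappa]$. It runs in time $\exp\bigl(O(\frac p\eps\log\frac\kappa\beta)\bigr)\cdot O(p^{-2})$ and queries subsamples $S_1,\dots,S_T$, each with law $\cS_p(Z)$. With probability at least $1-\beta$,
\[
\min_i f(S_i)\le\cM^f(Z)\le\max_i f(S_i).
\]
\end{theorem}

\begin{proof}
Draw $(p,\tau)$-random blocks with $\tau=\frac4\eps\log\frac\kappa\beta$ and run Algorithm~\ref{alg:finite}.

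\begin{algorithm}[H]
\caption{Release for finite range}\label{alg:finite}
\begin{algorithmic}[1]
\Statex \textbf{Input:} Costs $d_Z$ with $D\ge\frac4\eps\log\frac\kappa\beta$.
\Statex \textbf{Output:} An element of $[\kappa]$.
\State Let $h(y)=d_Z((-\infty,y])$ and $u(y)=\min\{h(y-1),\,D-h(y)\}$.
\State Release $y\in[\kappa]$ with probability proportional to $e^{\eps u(y)/2}$.
\end{algorithmic}
\end{algorithm}

\emph{Privacy.} By sensitivity, each $u(y)$ changes by at most $1$ between neighbors, so Fact~\ref{fact:em} applies.

\emph{Accuracy.} We have $h(0)=D$ and $h(\kappa)=0$, so the least $y\in[\kappa]$ with $h(y)\le D/2$ has $u(y)\ge D/2$. If $y$ is below every answer then $h(y)=D$, and if $y$ is above every answer then $h(y-1)=0$. In both cases $u(y)=0$. Such points are therefore released with total probability at most $\kappa e^{-\eps D/4}\le\beta$.

\emph{Runtime.} The score is constant on each run of consecutive integers containing no answer. So $O(T)$ costs determine the output distribution, and~\eqref{eq:time} applies.
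\end{proof}

\subsection{Unbounded range}\label{sec:real}

We now prove the main theorem. The mechanism covers the line with short intervals and releases the midpoint of one whose cost is below a noisy threshold.

\begin{theorem}[Unbounded range]\label{thm:real}
Let $\alpha>0$, $\eps\in(0,1)$, $\delta\in(0,1/4]$, and $p\in(0,1/4)$. There is a mechanism $\cM$ such that $\cM^f$ is $(\eps,\delta)$-DP for every real-valued $f$. It runs in time $\exp\bigl(O(\frac p\eps\log\frac1\delta)\bigr)\cdot O(p^{-2})$ and queries subsamples $S_1,\dots,S_T$, each with law $\cS_p(Z)$. Whenever $\max_i f(S_i)-\min_i f(S_i)\le\alpha$, its output satisfies
\[
\min_i f(S_i)-\alpha\le\cM^f(Z)\le\max_i f(S_i)+\alpha .
\]
\end{theorem}

\begin{proof}
For $k\in\mathbb Z$ define the \emph{cell} $I_k=((k-1)\alpha,(k+1)\alpha]$. The even cells partition $\R$, as do the odd cells, and every interval of length at most $\alpha$ lies inside some cell. Draw $(p,\tau)$-random blocks with $\tau=6r+3$ and run Algorithm~\ref{alg:real}.

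\begin{algorithm}[H]
\caption{Release for unbounded range}\label{alg:real}
\begin{algorithmic}[1]
\Statex \textbf{Input:} Costs $d_Z$ with $D\ge6r+3$, and a width $\alpha$.
\Statex \textbf{Output:} An element of $\R\cup\{\bot\}$.
\State Draw $\xi_0,\xi_1\in[r,3r]$ as in Fact~\ref{fact:noise}. Say that $k$ \emph{passes} if $d_Z(I_k)\le\xi_{k\bmod2}$.
\State Release $k\alpha$ for the least $k$ that passes, or $\bot$ if none does.
\end{algorithmic}
\end{algorithm}

\emph{Privacy.} Fix neighbors $Z,Z'$. Since $2(3r+1)<D$, separation shows that at most one even cell and at most one odd cell have $d_Z(I_k)\le3r+1$. Let $k_0$ be the even index and $k_1$ the odd one, choosing arbitrarily if there is none. By sensitivity, every other cell costs more than $3r$ on both datasets and never passes. Thus, on either input $X\in\{Z,Z'\}$, the output is the same fixed function of
\[
\xi-\bigl(d_X(I_{k_0}),\,d_X(I_{k_1})\bigr).
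\]
Sensitivity and Fact~\ref{fact:noise} now give $\cM^f(Z)\approx_{\eps,\delta}\cM^f(Z')$.

\emph{Accuracy.} We prove slightly more than is needed. For every interval $J$ of length at most $\alpha$,
\begin{equation}\label{eq:acc}
d_Z(J)\le r\quad\Longrightarrow\quad\text{the output is within $\alpha$ of a point of $J$.}
\end{equation}
Indeed, a cell containing $J$ costs at most $r$ and passes, so the output is not $\bot$. The released cell costs at most $3r$. Since $r+3r<D$, separation forces this cell to meet $J$, which proves~\eqref{eq:acc}. The theorem is the case $J=[\min_i f(S_i),\max_i f(S_i)]$, which has cost $0$.

\emph{Runtime.} A cell with no answer costs $D>3r$ and cannot pass, so we examine at most $2T$ cells. Apply~\eqref{eq:time} with $\tau=O(L)$.
\end{proof}

\section{Application to statistical estimation}

For i.i.d.\ data we can use fixed blocks of equal size. All queries then contain the same number of records, and Assumption~\ref{ass:conc} applies to them directly.

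\begin{proof}[Proof of Theorem~\ref{thm:intro}]
Round $t$ up to an integer; then $1\le t\le r$. Set $g=\lceil(6r+3)/t\rceil$, so that $gt\le10r$ and $6r+3\le D\le20r$. If $n<2gt$, which the hypothesis on $n$ excludes for large $C$, output $\bot$. Otherwise fix $2gt$ blocks of size $\lfloor n/(2gt)\rfloor$. Each query contains
\[
m=t\left\lfloor\frac{n}{2gt}\right\rfloor\ge\frac{n}{4g}\ge\frac{nt}{200L}
\]
records. Run Algorithm~\ref{alg:real} on the costs of the function $f/m$, with width $2\alpha/3$. The proof of Theorem~\ref{thm:real} gives privacy and a runtime of $g^2\,2^{O(t)}=e^{O(t)}\cdot O(L^2)$.

For accuracy, let $J=(\nu-\alpha/3,\nu+\alpha/3)$ and $\beta'=\beta/(20\cdot4^t)$. Since $\log\frac1{\beta'}=\log\frac1\beta+O(t)$, the hypothesis on $n$ gives $m\ge N(\alpha/3)+9\alpha^{-2}\log\frac1{\beta'}$. By Assumption~\ref{ass:conc}, each answer misses $J$ with probability at most $\beta'$. A group contributes at most $t+1$ to $d_Z(J)$, and contributes nothing unless one of its at most $4^t$ answers misses $J$. Hence
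\[
\mathbb E[d_Z(J)]\le g(t+1)\,4^t\beta'\le r\beta .
\]
By Markov's inequality, $d_Z(J)\le r$ with probability at least $1-\beta$. In that case~\eqref{eq:acc} puts the output within $2\alpha/3$ of a point of $J$, and so at distance less than $\alpha$ from $\nu$.
\end{proof}

Because $f$ is arbitrary, we may take $f(Z)/|Z|$ to be a single coefficient of a fitted model, provided it satisfies Assumption~\ref{ass:conc}. No reduction to comparisons of monotone losses, as in~\cite[Section~5.3]{BLMS26}, is needed.

\section{Independent subsamples for monotone functions}\label{sec:indep}

The results above do not depend on this section. Here we show that, for monotone $f$, the same release steps work with independent subsamples. We use the insight of~\cite{BLMS26} that one record can change the lower tail of $f$ on subsamples only by a factor $1\pm O(p)$. We apply it directly to counts, using the same index sets on both datasets.

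Given $p\in(0,1/4)$ and $\tau>0$, set $a=\frac1{2p}\log\frac1\delta$ and $T=\lceil ae^{8p\tau}\rceil$. Draw independent subsamples $Z_{A_1},\dots,Z_{A_T}\sim\cS_p(Z)$. Give the $i$th smallest answer the weight $\frac1{8p}\log\frac{a+i}{a+i-1}$. Redefine $d_Z(I)$ as the total weight of the answers outside $I$, and $D$ as the total weight of all answers. Then $D=\frac1{8p}\log(1+T/a)\ge\tau$.

\begin{lemma}[Weighted costs]\label{lem:indep}
These costs always have the range and separation properties of Lemma~\ref{lem:cost}. If $f$ is monotone and $Z,Z'$ are fixed neighbors, then with probability at least $1-\delta$ over $A_1,\dots,A_T$, the sensitivity property holds for all intervals $(x,y]$, including those with $x=-\infty$.
\end{lemma}

\begin{proof}
Range and separation hold for any nonnegative weights. Let $c_Z(y)$ be the number of answers that are at most $y$. The weights telescope:
\[
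d_Z((x,y])=D-\frac{\log(a+c_Z(y))-\log(a+c_Z(x))}{8p}.
\]
So it suffices to show that $|\log(a+c_Z(y))-\log(a+c_{Z'}(y))|\le4p$ for all $y$.

Let $j$ be the index where the datasets differ, and condition on the sets $A_i\setminus\{j\}$. The values $v_i=f(Z_{A_i\setminus\{j\}})$ are the same for both datasets. Renumber the sets so that $v_1\le\dots\le v_T$, and let $s_m$ count the $i\le m$ with $j\in A_i$. The events $j\in A_i$ are still independent with probability $p$, and $1+(e-1)p\le e^{2p}$. Hence $e^{s_m-2pm}$ is a nonnegative supermartingale starting at $1$. Ville's inequality~\cite{Vil39} says that such a process ever reaches $1/\delta$ with probability at most $\delta$. So with probability at least $1-\delta$,
\[
s_m\le2pm+\log\tfrac1\delta=2p(a+m)\qquad\text{for all }0\le m\le T .
\]
Assume this, fix $y$, and let $m$ be the number of $i$ with $v_i\le y$. On either dataset, the answer for $A_i$ is at least $v_i$ by monotonicity, and equals $v_i$ if $j\notin A_i$. Thus $c_Z(y)$ and $c_{Z'}(y)$ both lie in $[m-s_m,m]$. After adding $a$, both lie in $[(1-2p)(a+m),\,a+m]$. The claim follows because $-\log(1-2p)\le4p$.
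\end{proof}

The analyses of Algorithms~\ref{alg:finite} and~\ref{alg:real} use only range, separation, and sensitivity on intervals $(x,y]$. With weighted costs and the same choices of $\tau$, their accuracy guarantees are therefore unchanged. Averaging over $A_1,\dots,A_T$ adds $\delta$ to their privacy guarantees, which we absorb by halving $\delta$ at the outset.

If there are $V$ distinct answers, sorting them and computing $O(T)$ costs takes time $O(T\log(2V))$. For finite range, $\log V\le\log\kappa\le\tau$. For unbounded range, $\log\frac1\delta\le\tau$ gives $\log V\le\log T=O(\tau+1/p)$. Since $\tau+1/p\le e^{p\tau}/p$, the runtime in both cases is $O(e^{9p\tau}p^{-2}\log\frac1\delta)$. This proves Theorems~3.4 and~3.5 of~\cite{BLMS26} with independent subsamples and their stated runtimes.

\end{document}
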